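\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\cov}{cov}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Efficient estimation of marginal distributions\\ for unordered pairs and tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated observations of $k\ge 2$ independent measurements whose labels are lost. Assuming only that the $k$ marginal distributions are pairwise distinct, we construct estimators which are distribution functions and which satisfy a Glivenko--Cantelli theorem and a functional central limit theorem on the whole line. The limit is the efficient Gaussian process of the convolution theorem, the convergence is locally uniform in total variation, and the local minimax risk in the supremum norm is attained with its exact constant. For pairs, we determine when the estimator of Dumitrescu and Harcourt is strictly improved. Asymptotically exact confidence bands are obtained as an application.
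\end{abstract}

\noindent {\em Keywords}: empirical process; local asymptotic minimax risk; permanent; semiparametric efficiency; unordered observations.

\noindent {\em AMS Classification}: Primary 62G20; Secondary 62G30, 62G15.

\section{Introduction}
When a sample is observed directly, the empirical distribution function is uniformly consistent, obeys a functional central limit theorem and is asymptotically minimax with the exact constant \cite{dkw56}. None of these properties requires any regularity of the underlying law. Our aim is a theory of the same generality for independent measurements which are recorded without their labels.

For unordered pairs with continuous marginals $F_1$ and $F_2$, Dumitrescu and Harcourt \cite{dh21} estimated $G_1=\min\{F_1,F_2\}$ and $G_2=\max\{F_1,F_2\}$ by the roots of an empirical quadratic. Their Theorems 3.1 and 3.3 give uniform consistency and a Gaussian limit on a set ${\cal S}$ on which $|F_1-F_2|$ is bounded away from zero. This excludes the tails and the neighbourhood of every crossing. Roots of polynomials had been used by Lamy \cite{lamy12} for any number of anonymous bidders in an auction, and testing $F_1=F_2$ was treated in \cite{dk19}. Recently, Hlibiciuc and Leahu \cite{hl26} showed that the joint law of the minimum and the maximum determines $F_1$ and $F_2$ up to interchange, even if they cross. Their Proposition 5.3 concerns an estimator anchored at a point where $F_1\ne F_2$, and controls its error on the whole line through the Kolmogorov distance between the empirical and the true law of the pair. The rate of convergence for distinct pairs is therefore understood. To our knowledge, neither the best possible limiting distribution nor an estimator attaining it has been found.

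In this article we obtain both, for tuples of any fixed size $k\ge2$. The only assumption is that no two marginals are identical. They may cross, agree on intervals, have atoms, have different supports or have unbounded likelihood ratios. Theorem \ref{main} gives consistency and a functional limit on the whole line for the marginals themselves, and Theorem \ref{optimal} shows that this limit cannot be improved. The assumption cannot be dropped (Remark \ref{necessary}). For pairs, our asymptotic variance is bounded and vanishes in the tails. At an interior point $t$ it is strictly smaller than the variance in \cite{dh21}, unless $F_1$ and $F_2$ are proportional on each side of $t$ (Theorem \ref{compare}).

The construction corrects a preliminary estimator by a regularised regression on the restrictions of the model. This principle is known. Least squares corrections were used by Peng and Schick \cite{ps05}, following the work of Bickel, Ritov and Wellner \cite{brw91} on marginal constraints, and Tikhonov regularisation for a continuum of moment conditions is due to Carrasco and Florens \cite{cf00}. The main difficulty here is to prove that the restrictions span the whole orthogonal complement of the tangent space, because the information operator need not have a bounded inverse. We resolve this in Theorem \ref{tangent} by means of two inequalities for permanents.

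Data of this type occur for homologous chromosomes and in blinded trials (see \cite{dh21,dk19}), and with $k>2$ in auctions where the identities of the bidders are withheld \cite{lamy12}.

\section{Estimation of the marginal distributions}
\label{estimation}
Let $X=(X_1,\ldots,X_k)$ have independent components with distribution functions $F=(F_1,\ldots,F_k)$, and let $Z$ be its vector of order statistics. We observe independent copies $Z_1,\ldots,Z_n$ of $Z$. Denote by ${\cal F}$ the set of all $F$ with pairwise distinct components. Since the labels are lost, the error of an estimator $T$ is measured by
$$d(T,F)=\min_{\pi}\max_j\sup_{t\in\R}|T_{\pi(j)}(t)-F_j(t)|,$$
where one permutation $\pi$ must serve for all $t$.

We identify distribution functions with measures and write $F_j\phi=\int\phi\,dF_j$. Let $P$ be the law of $X$ after a uniformly random permutation of its coordinates. For a symmetric function $g$ we have $Pg=Eg(Z)$, and we put $\Pn g=n^{-1}\sum_{m}g(Z_m)$. Let $Q=k^{-1}\sum_jF_j$, and let $Q_n$ be the empirical distribution of the $kn$ pooled values. The indicator of $(-\infty,t]$ is $\one_t$, the norm of $L_2(P)$ is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the supremum over all arguments and indices.

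We first define a preliminary estimator. Let $u_1,u_2,\ldots$ enumerate the functions bounded by $1$ in absolute value which are finite rational combinations of the $\one_t$ with $t$ rational. For such a function $u$ put $\theta_j=F_ju$ and $\gamma(u)=\min_{j\ne l}|\theta_j-\theta_l|$. We say that $u$ {\em separates} $F$ if $\gamma(u)>0$. Every $F\in{\cal F}$ is separated by some $u_m$. Indeed, there are rationals $t_{jl}$ with $F_j(t_{jl})\ne F_l(t_{jl})$, and it is enough that the coefficients of a combination of the $\one_{t_{jl}}$ avoid finitely many hyperplanes.

Consider the following polynomials in $\zeta$, whose coefficients are symmetric functions of $x\in\R^k$:
$$r(\zeta)=\prod_{i}\{\zeta-u(x_i)\},\qquad r_\phi(\zeta)=\sum_i\phi(x_i)\prod_{l\ne i}\{\zeta-u(x_l)\}.$$
By independence, their expectations are
\begin{equation}\label{R}
R(\zeta)=\prod_j(\zeta-\theta_j),\qquad R_\phi(\zeta)=\sum_jF_j\phi\prod_{l\ne j}(\zeta-\theta_l).
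\end{equation}
If $u$ separates $F$, it follows that $F_j\phi=R_\phi(\theta_j)/R'(\theta_j)$. This is the rational univariate representation of computer algebra \cite{rouillier99}. Put $\tilde R=\Pn r$ and $\tilde R_\phi=\Pn r_\phi$. When the roots $\tilde\theta_j$ of $\tilde R$ are real and simple, define
$$\tilde F_j\phi=\tilde R_\phi(\tilde\theta_j)/\tilde R'(\tilde\theta_j),\qquad \tilde F_j(t)=\tilde F_j\one_t.$$
For $k=2$ and $u=\one_{t_0}$ this is the anchored estimator of \cite{hl26}, and its values at $t=t_0$ are the estimators of \cite{dh21}. Its influence function will be seen to be
$$\psi_j\phi=\frac{r_{\bar\phi}(\theta_j)}{R'(\theta_j)}-\frac{R'_{\bar\phi}(\theta_j)}{R'(\theta_j)^2}\,r(\theta_j),\qquad \bar\phi=\phi-F_j\phi .$$
We write $\psi_{j,t}=\psi_j\one_t$. Directly from the definition,
\begin{equation}\label{bound}
|\psi_j\phi(x)|\le C\Big\{\sum_i|\phi(x_i)|+Q|\phi|\Big\},\qquad \|\psi_j\phi\|_2^2\le CQ\phi^2,
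\end{equation}
where $C$ depends only on $k$ and on a lower bound for $\gamma(u)$.

Next we use the lack of fit of $\tilde F$. For $z\in\R^k$ let
$$g_z(x)=\frac1{k!}\per\{\one_{z_i}(x_j)\}_{i,j},\qquad \Gamma_z(F)=Pg_z=\frac1{k!}\per\{F_j(z_i)\}_{i,j},$$
where $\per$ is the permanent. Thus $g_z$ is the symmetrised indicator of the orthant $\{x\le z\}$. Let $k!\,b_{ij}(z)$ be the permanent of the last matrix with row $i$ and column $j$ deleted, and put
$$\rho_n(z)=\Pn g_z-\Gamma_z(\tilde F),\qquad \kappa_z=g_z-\Gamma_z(F)-\sum_{i,j}b_{ij}(z)\psi_{j,z_i}.$$

\begin{lemma}\label{margins}
If $u$ separates $F$, then for all $j,l,z$ and $\phi\in L_2(Q)$,
$$E\{\psi_j\phi(X)\mid X_l\}=\delta_{jl}\{\phi(X_j)-F_j\phi\},\qquad E\{\kappa_z(X)\mid X_l\}=0.$$
\end{lemma}

{\bf Proof.} Conditioning on $X_l=y$ replaces $F_l$ by the unit mass at $y$ in \eqref{R}. If $l\ne j$, each term of the conditional expectations of $r(\theta_j)$ and $r_{\bar\phi}(\theta_j)$ contains one of the zero factors $\theta_j-F_ju$ and $F_j\bar\phi$. If $l=j$, these expectations are
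$$\{\theta_j-u(y)\}R'(\theta_j)\quad\mbox{and}\quad\bar\phi(y)R'(\theta_j)+\{\theta_j-u(y)\}R'_{\bar\phi}(\theta_j).$$
This gives the first identity. Expansion along column $l$ gives $E\{g_z(X)\mid X_l=y\}=\sum_ib_{il}(z)\one_{z_i}(y)$ and $\Gamma_z(F)=\sum_ib_{il}(z)F_l(z_i)$, and the second identity follows. \hfill$\Box$

\medskip
Fix a probability measure $\nu$ with support $\R^k$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ be the inner product and the norm of $L_2(\nu)$. We regard $\kappa(x)$ as the element $z\mapsto\kappa_z(x)$ of this space. Fix also $\lambda=\lambda_n\in(0,1]$ such that
$$\lambda\to0,\qquad n\lambda^3\to\infty,$$
for instance $\lambda=n^{-1/4}$. Define $\tilde\psi$ and $\tilde\kappa$ by replacing $R,R_\phi,\theta_j,F_j$ with $\tilde R,\tilde R_\phi,\tilde\theta_j,\tilde F_j$. The estimator is obtained as follows.

\begin{enumerate}
\item Let $\tilde\gamma(u)$ be the least distance between the real parts of two of the $k$ complex roots of $\tilde R$, counted with multiplicity. Take $u=u_m$, where $m\le n$ is the first maximiser of $2^{-m}\tilde\gamma(u_m)$. If $\tilde\gamma(u)=0$, put $\hat F_j=Q_n$ for all $j$ and stop. Otherwise the roots are real and simple.
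\item Let $\tilde\beta_{j,t}$ minimise $\Pn(\tilde\psi_{j,t}-\langle\beta,\tilde\kappa\rangle)^2+\lambda\|\beta\|_\nu^2$ over $\beta\in L_2(\nu)$, and put
$$\check F_j(t)=\tilde F_j(t)-\langle\tilde\beta_{j,t},\rho_n\rangle.$$
\item Put $\hat F_j(t)=\min\{1,\sup_{s\le t}\check F_j(s)\}$.
\end{enumerate}

The second step amounts to an $n\times n$ linear system whose matrix does not depend on $j$ or $t$. The function $\check F_j$ is a right-continuous step function. It equals $0$ to the left of the data and $1$ to their right, since there $\tilde\psi_{j,t}$ vanishes at every observation. Hence $\hat F_j$ is a distribution function. The running maximum was also used in \cite{hl26}, where it is observed that it does not increase the error:
\begin{equation}\label{monotone}
d(\hat F,F)\le d(\check F,F).
\end{equation}

\section{The tangent space}
In this section $F\in{\cal F}$ and a separating function $u$ are fixed. Let ${\cal L}$ be the space of symmetric functions in $L_2(P)$ with mean zero. For bounded functions $a=(a_1,\ldots,a_k)$, the corresponding score is
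$$Aa=E\Big[\sum_j\{a_j(X_j)-F_ja_j\}\,\Big|\,Z\Big].$$
The tangent space ${\cal T}$ is the closure of the set of scores in ${\cal L}$. Let $\Pi$ be the orthogonal projection onto ${\cal T}$. By Lemma \ref{margins},
\begin{equation}\label{gradient}
P\{(\psi_j\phi)Aa\}=\cov\{\phi(X_j),a_j(X_j)\},\qquad P(\kappa_zAa)=0.
\end{equation}
Consequently the {\em efficient influence function} $e_{j,t}=\Pi\psi_{j,t}$ does not depend on $u$.

To describe ${\cal T}$ we need two properties of permanents. The first is proved by the classical exchange along an alternating path, which is used for similar inequalities in \cite{jsv04}. The second combines Alexandrov's inequality with a fact about reciprocals of positive matrices with one positive eigenvalue, due to Bapat \cite{bapat88}. The permanent of an empty matrix is $1$.

\begin{lemma}\label{permanent}
{\rm (i)} Let $N$ be a nonnegative $k\times k$ matrix. Denote by $M_{ij}$ its permanent after deleting row $i$ and column $j$, and by $M_{12,jl}$ its permanent after deleting rows $1,2$ and columns $j\ne l$. Then
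$$|M_{1j}M_{2l}-M_{2j}M_{1l}|\le M_{12,jl}\per N.$$
{\rm (ii)} Let $B(v,w)$ be the permanent of the matrix with first rows $v,w$ and with $k-2$ further fixed rows having positive entries. Then $1/B$ is a positive semidefinite kernel on $(0,\infty)^k$.
\end{lemma}

{\bf Proof.} (i). View the terms of a permanent as weighted matchings between rows and columns. A term of $M_{1j}M_{2l}$ consists of a red matching which misses exactly row $1$ and column $j$, and a blue matching which misses exactly row $2$ and column $l$. In their union, the component of row $1$ is a path which leaves rows by blue edges and columns by red edges. It must end at column $j$ or at row $2$.

Interchange the colours on this path. The operation preserves the weight, and it is injective because repeating it restores the colours. If the path ends at column $j$, we obtain a term of $M_{12,jl}\per N$. If it ends at row $2$, we obtain a term of $M_{2j}M_{1l}$. Hence $M_{1j}M_{2l}\le M_{12,jl}\per N+M_{2j}M_{1l}$, and the same holds with $j$ and $l$ interchanged.

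(ii). Alexandrov's inequality (see \cite{vanlint81}) states that $B(v_0,w)^2\ge B(v_0,v_0)B(w,w)$ for positive $v_0$ and all $w\in\R^k$. Fix $v_0$ and put $L(v)=B(v_0,v)/B(v_0,v_0)^{1/2}$. Then $K(v,w)=L(v)L(w)-B(v,w)$ is a positive semidefinite bilinear form. For positive $v$ we have $L(v)>0$ and $K(v,v)<L(v)^2$. By the Cauchy--Schwarz inequality, the series
$$\frac1{B(v,w)}=\sum_{m\ge0}\frac{K(v,w)^m}{\{L(v)L(w)\}^{m+1}}$$
converges for positive $v,w$. Each term is positive semidefinite by Schur's product theorem. \hfill$\Box$

\medskip
Let $f_j=dF_j/dQ$, chosen so that $f_j\ge0$ and $\sum_jf_j=k$. Put $p(x)=\per\{f_j(x_i)\}_{i,j}$ and let $M_{ij}(x)$ be the corresponding minors, which are bounded. Then $P$ has density $p/k!$ with respect to $Q^{\otimes k}$, and
\begin{equation}\label{posterior}
E\{a_j(X_j)\mid Z=x\}=\sum_ia_j(x_i)f_j(x_i)M_{ij}(x)/p(x).
\end{equation}

\begin{theorem}\label{tangent}
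For $S\in{\cal L}$ the following are equivalent.

{\rm (i)} $S\in{\cal T}$.

{\rm (ii)} $P(S\kappa_z)=0$ for $\nu$-almost all $z$.

{\rm (iii)} There are $h_1,\ldots,h_k\in L_2(Q)$ such that, $Q^{\otimes k}$-almost everywhere,
$$Sp=\sum_iT_i,\qquad\mbox{where }\ T_i(x)=\sum_jh_j(x_i)M_{ij}(x).$$
In particular, for every $\psi\in{\cal L}$,
\begin{equation}\label{complete}
\inf_{\beta\in L_2(\nu)}\|\psi-\langle\beta,\kappa\rangle\|_2=\|\Pi\psi\|_2.
\end{equation}
\end{theorem}

{\bf Proof.} By \eqref{gradient}, (i) implies (ii). Assume (ii). By \eqref{bound} and the Riesz theorem, there are $h_j\in L_2(Q)$ with $P(S\psi_j\phi)=Q(h_j\phi)$ for all $\phi\in L_2(Q)$. Since $PS=0$,
$$P(S\kappa_z)=P(Sg_z)-\sum_{i,j}b_{ij}(z)Q(h_j\one_{z_i})=\frac1{k!}\int_{x\le z}\Big(Sp-\sum_iT_i\Big)dQ^{\otimes k}.$$
The right side is the distribution function of a finite signed measure. It is continuous from above and vanishes on a dense set, so the measure is zero. This proves (iii).

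Assume now (iii). We first show that each $T_i/p$ belongs to $L_2(P)$, although this is assumed only for their sum. Integrals are taken with respect to $Q^{\otimes k}$. For $\eta>0$ let $p_\eta(x)=\per\{f_j(x_i)+\eta\}$. This symmetric function is bounded away from zero and decreases to $p$ as $\eta\downarrow0$. By symmetry,
\begin{equation}\label{square}
k!\,PS^2\ge\int\frac{(\sum_iT_i)^2}{p_\eta}=k\int\frac{T_1^2}{p_\eta}+k(k-1)\int\frac{T_1T_2}{p_\eta}.
\end{equation}
Write $f=(f_j)$, $h=(h_j)$ and $|h|=\sum_j|h_j|$. Fix $x_3,\ldots,x_k$, and let $\xi(y)$ be the permanent with rows $h(y),f(y),f(x_3),\ldots,f(x_k)$. Then
$$T_1T_2=\sum_{j,l}h_j(x_1)h_l(x_2)M_{1j}M_{2l},\qquad \xi(x_1)\xi(x_2)=\sum_{j,l}h_j(x_1)h_l(x_2)M_{2j}M_{1l}.$$
The terms with $j=l$ agree. Lemma \ref{permanent}(i) and $p\le p_\eta$ therefore give
$$\frac{T_1T_2}{p_\eta}\ge\frac{\xi(x_1)\xi(x_2)}{p_\eta}-C|h|(x_1)|h|(x_2),$$
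with $C$ depending only on $k$. By Lemma \ref{permanent}(ii), $1/p_\eta$ is a bounded positive semidefinite kernel in $(x_1,x_2)$, so the first term on the right has a nonnegative integral. Thus $\int T_1T_2/p_\eta\ge-C(Q|h|)^2$, and \eqref{square} bounds $\int T_1^2/p_\eta$ uniformly in $\eta$. By monotone convergence and symmetry,
\begin{equation}\label{each}
T_i=0\ \mbox{ almost everywhere on }\{p=0\},\qquad T_i/p\in L_2(P).
\end{equation}

We next show that $h_j=0$ almost everywhere on $\{f_j=0\}$. Let $J$ be a nonempty proper subset of $\{1,\ldots,k\}$, of size $q$, for which the set $B_J=\{y:f_j(y)>0\Leftrightarrow j\in J\}$ has positive $Q$-measure. If $x_1,\ldots,x_{q+1}\in B_J$, then $p(x)=0$ and
$$T_1(x)=\per\{f_l(x_i)\}_{2\le i\le q+1,\ l\in J}\ \sum_{j\notin J}h_j(x_1)\per\{f_l(x_i)\}_{i>q+1,\ l\notin J\cup\{j\}}.$$
The first factor is positive, so by \eqref{each} the sum vanishes for almost all $x_1\in B_J$ and $x_{q+2},\ldots,x_k\in\R$. For $m\notin J$, multiply the sum by $\prod_{i>q+1}\{\theta_m-u(x_i)\}$ and integrate over $x_{q+2},\ldots,x_k$. This yields
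$$\sum_{j\notin J}h_j(x_1)\prod_{l\notin J\cup\{j\}}(\theta_m-\theta_l)=0.$$
The product is nonzero exactly when $j=m$. Hence $h_m=0$ almost everywhere on $B_J$, as claimed.

It follows that the sets $E_N=\{y:|h_j(y)|\le Nf_j(y)\mbox{ for all }j\}$ increase to a set of full $Q$-measure. The functions $a_j^N=\one_{E_N}h_j/f_j$, with $0/0=0$, are bounded. By \eqref{posterior}, \eqref{each} and dominated convergence,
$$E\Big\{\sum_ja_j^N(X_j)\,\Big|\,Z=x\Big\}=\sum_i\one_{E_N}(x_i)T_i(x)/p(x)\longrightarrow S(x)\quad\mbox{in }L_2(P).$$
As $PS=0$, also $Aa^N\to S$, which proves (i).

Finally, the equivalence of (i) and (ii) says that the functions $\langle\beta,\kappa\rangle$ are dense in the orthogonal complement of ${\cal T}$ in ${\cal L}$. This gives \eqref{complete}. \hfill$\Box$

\begin{remark}
{\rm The score operator is not bounded below even for $F_1(t)=t$ and $F_2(t)=t^2$ on $[0,1]$. For $a=(0,\one_\eta)$ the variance of $a_2(X_2)$ is of order $\eta^2$, whereas \eqref{posterior} gives $\|Aa\|_2^2\le4\int_0^\eta\int_0^1x^2(x+y)^{-1}dy\,dx=O\{\eta^3\log(1/\eta)\}$.}
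\end{remark}

\section{Consistency, limiting distribution and efficiency}
We begin with a deterministic expansion in terms of $\varepsilon_n=\sup_z|\Pn g_z-Pg_z|$. This quantity is at most the Kolmogorov distance between the empirical and the true distribution function of the labelled vectors. Hence, by Kiefer's inequality \cite{kiefer61}, there is a constant $C_k$ such that
\begin{equation}\label{kiefer}
pr(n^{1/2}\varepsilon_n>y)\le C_k\exp(-y^2)\quad\mbox{for all }F,\ n\mbox{ and }y>0.
\end{equation}

Let $\Sigma=P(\kappa\otimes\kappa)$, an operator on $L_2(\nu)$. For $\psi\in{\cal L}$, the minimiser of $\|\psi-\langle\beta,\kappa\rangle\|_2^2+\lambda\|\beta\|_\nu^2$ is $\beta=(\Sigma+\lambda)^{-1}P(\psi\kappa)$. It is linear in $\psi$, and comparison with $\beta=0$ shows that
\begin{equation}\label{ridge}
\|\psi-\langle\beta,\kappa\rangle\|_2^2+\lambda\|\beta\|_\nu^2\le\|\psi\|_2^2.
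\end{equation}
Denote the minimiser for $\psi=\psi_{j,t}$ by $\beta_{j,t}$, and put
$$\chi_{j,t}=\psi_{j,t}-\langle\beta_{j,t},\kappa\rangle,\qquad\tilde\chi_{j,t}=\tilde\psi_{j,t}-\langle\tilde\beta_{j,t},\tilde\kappa\rangle.$$

\begin{lemma}\label{expansion}
For each $F^\circ\in{\cal F}$ there are positive constants $\delta,C,n_0$ and a finite set ${\cal U}$ of functions separating $F^\circ$ with the following properties. Suppose that the data come from $F$, that $\|F-F^\circ\|_\infty\le\delta$ and that $n\ge n_0$. Then, on the event $\Omega_n=\{\varepsilon_n\le\delta\}$,

{\rm (i)} the selected function $u$ belongs to ${\cal U}$;

{\rm (ii)} for each $u\in{\cal U}$, the roots $\tilde\theta_j$ are real and simple, and can be numbered so that
$$\|\check F-F-\Pn\chi\|_\infty\le C\lambda^{-3/2}\varepsilon_n^2,\qquad\|\Pn\chi\|_\infty\le C\lambda^{-1/2}\varepsilon_n,\qquad\|\tilde\chi-\chi\|_\infty\le C\lambda^{-3/2}\varepsilon_n.$$
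\end{lemma}

{\bf Proof.} (i). Let $\gamma^\circ$ be $\gamma$ computed at $F^\circ$, and let $\gamma^*=\max_m2^{-m}\gamma^\circ(u_m)>0$. The monic polynomials $\tilde R$ have bounded coefficients, so $\tilde\gamma$ and $\gamma^\circ$ are bounded by a constant $c_k$. Choose $n_0$ with $2^{-n_0}c_k<\gamma^*/3$. By continuity of the roots of a polynomial, for small $\delta$ we have $|\tilde\gamma(u_m)-\gamma^\circ(u_m)|\le\gamma^*/3$ for all $m\le n_0$. The maximum in the selection rule is then at least $2\gamma^*/3$. It can only be attained in ${\cal U}=\{u_m:m\le n_0,\ \gamma^\circ(u_m)>0\}$.

(ii). Fix $u\in{\cal U}$ and take $\delta$ so small that $\gamma(u)\ge\gamma^\circ(u)/2$. All bounds below are uniform in $F,j,t,z,x$ and $\lambda$. Let ${\cal C}_L$ be the class of linear combinations of at most $L$ functions $g_z$, $z\in(-\infty,\infty]^k$, with coefficients in $[-L,L]$. Orthant indicators are closed under products, and a symmetric function equals its symmetrisation. Hence, for a fixed $L$, the class ${\cal C}_L$ contains the coefficients of $r$ and $r_{\one_t}$, the functions $\psi_{j,t}$ and $\kappa_z$, and all products of two of these. On this class $|\Pn g-Pg|\le L^2\varepsilon_n$.

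In particular, the coefficients of $\tilde R-R$ are $O(\varepsilon_n)$. For small $\delta$, the polynomial $\tilde R$ thus changes sign within $O(\varepsilon_n)$ of each $\theta_j$, and the corresponding root satisfies
$$\tilde\theta_j-\theta_j=-\tilde R(\theta_j)/R'(\theta_j)+O(\varepsilon_n^2).$$
Let $\bar\phi=\one_t-F_j(t)$. Since $r_\phi=r'$ for $\phi\equiv1$, we have $\tilde F_j(t)-F_j(t)=\tilde R_{\bar\phi}(\tilde\theta_j)/\tilde R'(\tilde\theta_j)$. The numerator is
$$\tilde R_{\bar\phi}(\theta_j)+R'_{\bar\phi}(\theta_j)(\tilde\theta_j-\theta_j)+O(\varepsilon_n^2),$$
which is $O(\varepsilon_n)$ because $R_{\bar\phi}(\theta_j)=0$. The denominator is $R'(\theta_j)+O(\varepsilon_n)$. This proves the first of the relations
\begin{equation}\label{first}
\tilde F_j(t)-F_j(t)=\Pn\psi_{j,t}+O(\varepsilon_n^2),\qquad\rho_n(z)=\Pn\kappa_z+O(\varepsilon_n^2),
\end{equation}
and the second follows by expanding the permanent $\Gamma_z(\tilde F)$. Both leading terms are $O(\varepsilon_n)$, since $P\psi_{j,t}=P\kappa_z=0$.

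By the definitions, $\tilde\psi-\psi$ and $\tilde\kappa-\kappa$ are uniformly $O(\varepsilon_n)$. With $\tilde\Sigma=\Pn(\tilde\kappa\otimes\tilde\kappa)$, the norms of $\tilde\Sigma-\Sigma$ and of $\Pn(\tilde\psi_{j,t}\tilde\kappa)-P(\psi_{j,t}\kappa)$ are therefore $O(\varepsilon_n)$. By \eqref{ridge}, $\|\beta_{j,t}\|_\nu\le C\lambda^{-1/2}$. The identity
$$\tilde\beta_{j,t}-\beta_{j,t}=(\tilde\Sigma+\lambda)^{-1}\{\Pn(\tilde\psi_{j,t}\tilde\kappa)-P(\psi_{j,t}\kappa)-(\tilde\Sigma-\Sigma)\beta_{j,t}\}$$
now gives $\|\tilde\beta_{j,t}-\beta_{j,t}\|_\nu\le C\lambda^{-3/2}\varepsilon_n$. These bounds and \eqref{first} imply the three inequalities. \hfill$\Box$

\medskip
In statements about a fixed $F^\circ\in{\cal F}$, the components of an estimator $T$ are numbered so as to minimise $\|T-F^\circ\|_\infty$. Let $D=\min_{j\ne l}\|F_j^\circ-F_l^\circ\|_\infty$. If $\|F-F^\circ\|_\infty<D/4$, then
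\begin{equation}\label{labels}
\min\{\|T-F\|_\infty,D/4\}=\min\{d(T,F),D/4\}.
\end{equation}
Indeed, a numbering within distance less than $D/4$ of $F$ is within less than $D/2$ of $F^\circ$, and at most one numbering has the latter property. Weak convergence, denoted by $\Rightarrow$, takes place in $\ell^\infty(\{1,\ldots,k\}\times\R)$. Our main result is the following.

\begin{theorem}\label{main}
Let $F^\circ\in{\cal F}$, and let $P^\circ$ and $e^\circ_{j,t}$ be computed at $F^\circ$.

{\rm (i)} Under $F^\circ$, $\|\hat F-F^\circ\|_\infty\to0$ almost surely.

{\rm (ii)} Suppose that the $n$th sample comes from $F^{[n]}$, where $F_j^{[n]}\to F_j^\circ$ in total variation for each $j$, at any speed. Then
$$n^{1/2}(\hat F-F^{[n]})\Rightarrow W,$$
where $W$ is a tight centred Gaussian process with $E\{W_j(s)W_l(t)\}=P^\circ(e^\circ_{j,s}e^\circ_{l,t})$. Moreover, the fourth moments of $n^{1/2}d(\hat F,F^{[n]})$ are bounded.

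{\rm (iii)} Under $F^\circ$, $\hat F_j(t)-F_j^\circ(t)=\Pn e^\circ_{j,t}+o_P(n^{-1/2})$ for all $j$ and $t$.
\end{theorem}

{\bf Proof.} By \eqref{kiefer} and the Borel--Cantelli lemma, $\varepsilon_n=O\{(\log n/n)^{1/2}\}$ almost surely. Part (i) follows from Lemma \ref{expansion} and \eqref{monotone}.

For (ii), population quantities without a superscript refer to $F=F^{[n]}$ and depend on $n$. Fix $u\in{\cal U}$ and put $W_n=n^{1/2}\Pn\chi$.

{\em Step 1: finite-dimensional distributions.} Let $\psi=\sum_mc_m\psi_{j_m,t_m}$ be a finite linear combination, and let $\chi$, $\psi^\circ$ and $e^\circ$ be the corresponding combinations. We have $\psi\to\psi^\circ$ and $\kappa\to\kappa^\circ$ uniformly. Hence, for each fixed $\beta$,
$$P\chi^2\le P(\psi-\langle\beta,\kappa\rangle)^2+\lambda\|\beta\|_\nu^2\longrightarrow P^\circ(\psi^\circ-\langle\beta,\kappa^\circ\rangle)^2.$$
By \eqref{complete}, $\limsup P\chi^2\le P^\circ(e^\circ)^2$.

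For the reverse inequality fix a bounded $a$, and write $V=\sum_ja_j(X_j)$. By \eqref{gradient} and the least squares property of conditional expectation,
\begin{align*}
P(\chi Aa)&=\sum_mc_m\cov\{\one_{t_m}(X_{j_m}),a_{j_m}(X_{j_m})\},\\
P(Aa)^2&=\sup_gE\{2Vg(Z)-g(Z)^2\}-(EV)^2,
\end{align*}
where the supremum is over $|g|\le\sum_j\|a_j\|_\infty$. Both expressions are continuous in total variation. Therefore
$$\liminf P\chi^2\ge\lim\{2P(\chi Aa)-P(Aa)^2\}=2P^\circ(e^\circ A^\circ a)-P^\circ(A^\circ a)^2.$$
Letting $A^\circ a$ approach $e^\circ$, we conclude that
\begin{equation}\label{variance}
P\chi^2\longrightarrow P^\circ(e^\circ)^2.
\end{equation}
Since $P\chi=0$ and $\|\chi\|_\infty\le C\lambda^{-1/2}=o(n^{1/2})$, Lindeberg's theorem shows that the finite-dimensional distributions of $W_n$ have the required limit.

{\em Step 2: tightness.} By \eqref{bound}, $\|\psi_{j,t}-\psi_{j,s}\|_2^2\le C|Q(t)-Q(s)|$. The class ${\cal C}_L$ is uniformly bounded and pointwise measurable, and has polynomial uniform covering numbers. Its empirical process is thus asymptotically equicontinuous in $L_2(P)$, uniformly in $P$ \cite[Theorems 2.8.2 and 2.8.3]{vw96}. This takes care of $n^{1/2}\Pn\psi_{j,t}$.

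For the remaining part of $W_n$, let $\varphi=\langle\beta_{j,t}-\beta_{j,s},\kappa\rangle$. Applying \eqref{ridge} to $\psi_{j,t}-\psi_{j,s}$ gives
$$P\varphi^2\le C|Q(t)-Q(s)|,\qquad\|\varphi\|_\infty^2\le C\lambda^{-1}|Q(t)-Q(s)|.$$
As $P\varphi=0$ and $n\lambda\to\infty$,
$$E(n^{1/2}\Pn\varphi)^4\le3(P\varphi^2)^2+n^{-1}\|\varphi\|_\infty^2P\varphi^2\le C|Q(t)-Q(s)|^2.$$
We use the following case of the chaining inequality \cite[Theorem 2.2.4]{vw96}. If a right-continuous process $Y$ satisfies $E|Y(t)-Y(s)|^4\le C|H(t)-H(s)|^2$ for a distribution function $H$, then
\begin{equation}\label{chain}
E\sup_{|H(t)-H(s)|\le\eta}|Y(t)-Y(s)|^4\le C\omega(\eta),
\end{equation}
where $\omega$ is a universal bounded function and $\omega(\eta)\to0$ as $\eta\to0$. Take $H=Q$. Since $\|Q-Q^\circ\|_\infty\to0$, each component of $W_n$ is asymptotically equicontinuous for the totally bounded semimetric $|Q^\circ(t)-Q^\circ(s)|$. Together with Step 1, this proves that $W_n\Rightarrow W$ and that $W$ is tight.

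{\em Step 3: selection of $u$.} Let $\chi$ and $\chi'$ correspond to two elements of ${\cal U}$ and to the same $(j,t)$. The lower bound in Step 1 used only the value of $P(\chi Aa)$, so it also applies to $(\chi+\chi')/2$. By \eqref{variance} and the parallelogram law, $P(\chi-\chi')^2\to0$. In view of Step 2, the two versions of $W_n$ differ by $o_P(1)$ uniformly. Since ${\cal U}$ is finite and $n^{1/2}\lambda^{-3/2}\varepsilon_n^2=o_P(1)$, Lemma \ref{expansion} gives, for the selected $u$,
$$Y_n=n^{1/2}(\check F-F)\Rightarrow W.$$

{\em Step 4: the running maximum.} By \eqref{gradient}, $\Pi^\circ\psi_j^\circ\phi$ is unchanged if $\phi$ is modified on an $F_j^\circ$-null set. For $s<t$ and $\eta>0$, \eqref{bound} therefore gives
$$E\{W_j(t)-W_j(s)\}^2\le CQ^\circ\big((s,t]\cap\{f_j^\circ>0\}\big)\le CQ^\circ(0<f_j^\circ<\eta)+C\,\frac{F_j^\circ(t)-F_j^\circ(s)}{\eta}.$$
A tight Gaussian process has paths which are uniformly continuous for its standard deviation semimetric \cite[Example 1.5.10]{vw96}. Thus the paths of $W_j$ are uniformly continuous for $|F_j^\circ(t)-F_j^\circ(s)|$.

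If $s\le t$ and $\check F_j(s)\ge\check F_j(t)$, then
$$0\le F_j(t)-F_j(s)\le2n^{-1/2}\|Y_n\|_\infty,\qquad n^{1/2}\{\check F_j(s)-\check F_j(t)\}\le Y_{nj}(s)-Y_{nj}(t).$$
Uniformly over these pairs, $F_j^\circ(t)-F_j^\circ(s)=o_P(1)$. Since $Y_n\Rightarrow W$, we obtain
$$\sup_{s\le t}\{\check F_j(s)-\check F_j(t)\}=o_P(n^{-1/2}).$$
This supremum bounds $\|\hat F_j-\check F_j\|_\infty$, because $\check F_j(t)=1$ for large $t$. With probability tending to one, the numbering of Lemma \ref{expansion} is the one closest to $F^\circ$. The weak convergence in (ii) follows.

{\em Step 5: moments and linearity.} The fourth moment of $\|W_n\|_\infty$ is bounded. For the part $n^{1/2}\Pn\psi$ this follows from \eqref{kiefer}. For the other part it follows from \eqref{chain} with $\eta=1$ and the same moment computation at a single point. On $\Omega_n$ we have
$$n^{1/2}d(\hat F,F)\le\max_{u\in{\cal U}}\|W_n\|_\infty+C(n\lambda^3)^{-1/2}n\varepsilon_n^2.$$
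Outside $\Omega_n$ we use $d\le1$, and \eqref{kiefer} completes the proof of (ii).

Finally, if $F=F^\circ$, then $\chi_{j,t}-e^\circ_{j,t}$ is orthogonal to $e^\circ_{j,t}$. By \eqref{variance} it tends to zero in $L_2(P^\circ)$, which gives (iii). \hfill$\Box$

\begin{remark}
{\rm For $k=2$, put $\hat G_1=\min\{\hat F_1,\hat F_2\}$ and $\hat G_2=\max\{\hat F_1,\hat F_2\}$. Then $\|\hat G-G\|_\infty\le d(\hat F,F)$, so the targets of \cite{dh21} are estimated at rate $n^{-1/2}$ on the whole line. On ${\cal S}$ the estimated marginals are eventually in the correct order. There the limit of $n^{1/2}(\hat G_1-G_1)$ is $t\mapsto W_{j(t)}(t)$, where $j(t)$ is the index of the smaller marginal, and similarly for $\hat G_2$.}
\end{remark}

We now show that $W$ is the best possible limit. For bounded $a$ with $F_j^\circ a_j=0$, define $F^{n,a}$, for large $n$, by $dF_j^{n,a}=(1+n^{-1/2}a_j)\,dF_j^\circ$. An estimator $T_n$, with bounded right-continuous components, is {\em regular} at $F^\circ$ if $n^{1/2}(T_n-F^{n,a})$ has under $F^{n,a}$ a tight weak limit which does not depend on $a$. Let ${\cal B}_\delta$ be the set of all $F$ such that each $F_j$ is within $\delta$ of $F_j^\circ$ in total variation.

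\begin{theorem}\label{optimal}
Let $F^\circ\in{\cal F}$.

{\rm (i)} The estimator $\hat F$ is regular at $F^\circ$. The limit of every regular estimator is distributed as the sum of $W$ and an independent process.

{\rm (ii)} If $\ell:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, $\ell(0)=0$ and $\ell(y)\le C(1+y^2)$, then
\begin{align*}
E\ell(\|W\|_\infty)&=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{T_n}\sup_{F\in{\cal B}_\delta}E_F\,\ell\{n^{1/2}d(T_n,F)\}\\
&=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{F\in{\cal B}_\delta}E_F\,\ell\{n^{1/2}d(\hat F,F)\}.
\end{align*}
\end{theorem}

{\bf Proof.} (i). Regularity is a special case of Theorem \ref{main}(ii). The density of $Z$ under $F^{n,a}$, relative to its law under $F^\circ$, is
$$E\Big[\prod_j\{1+n^{-1/2}a_j(X_j)\}\,\Big|\,Z\Big]=1+n^{-1/2}A^\circ a+O(n^{-1}),$$
with a uniform remainder of mean zero. The experiments are therefore locally asymptotically normal, with the scores $A^\circ a\in L_2(P^\circ)$ as local parameters. By \eqref{gradient},
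$$n^{1/2}\{F_j^{n,a}(t)-F_j^\circ(t)\}=P^\circ(e^\circ_{j,t}A^\circ a),$$
which is a bounded linear map of the score into $\ell^\infty$. In this situation the convolution theorem \cite[Theorem 3.11.2]{vw96} states that a regular limit is the sum of a tight centred Gaussian process with covariance $P^\circ(e^\circ_{j,s}e^\circ_{l,t})$ and an independent process.

(ii). In the same situation, the minimax theorem \cite[Theorem 3.11.5]{vw96} gives, for every estimator sequence and every $M>0$,
$$\sup_I\liminf_n\max_{a\in I}E_{F^{n,a}}\,\ell\big(\min\{n^{1/2}\|T_n-F^{n,a}\|_\infty,M\}\big)\ge E\ell(\min\{\|W\|_\infty,M\}),$$
where $I$ ranges over finite sets. For large $n$ we have $F^{n,a}\in{\cal B}_\delta$, and by \eqref{labels} the norm on the left may be replaced by $d$. Letting $M\to\infty$ shows that the first limit in (ii) is at least $E\ell(\|W\|_\infty)$.

The second limit is at least the first. By a diagonal argument, it is the limit of the risks along a subsequence of sample sizes with $F^{[n]}\to F^\circ$ in total variation. The weak convergence and the moment bound of Theorem \ref{main}(ii) show that it equals $E\ell(\|W\|_\infty)$. \hfill$\Box$

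\begin{remark}\label{necessary}
{\rm If two marginals coincide, say $F_1^\circ=F_2^\circ$, then no estimator has rate $n^{-1/2}$ uniformly on any ${\cal B}_\delta$. This follows from the alternatives used in \cite{dk19}. Take $H$ within $\delta/2$ of $F_1^\circ$ and $t$ with $0<H(t)<1$, and put $a=\one_t-H(t)$. Define $F^\eta$ by replacing the first two components of $F^\circ$ with $(1\pm\eta a)\,dH$. After symmetrisation, the terms linear in $\eta$ cancel, so the likelihood ratio of $Z$ under $F^\eta$ and $F^0$ differs from $1$ by at most $\eta^2$. For $\eta=n^{-1/4}$ the chi-square divergence between the two samples is at most $(1+1/n)^n-1<2$, while $d(F^\eta,F^0)$ is of order $n^{-1/4}$. Le Cam's two-point bound gives a minimax risk of at least this order.}
\end{remark}

\section{Comparison with earlier estimators for pairs}
Let $k=2$, $F\in{\cal F}$ and $D=\|F_1-F_2\|_\infty$. At a point $t$, write
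$$\sigma_j^2=Pe_{j,t}^2,\qquad s_j^2=F_j(t)\{1-F_j(t)\},\qquad\Delta=F_2(t)-F_1(t).$$
Thus $\sigma_j^2$ is the asymptotic variance of $\hat F_j(t)$, and $s_j^2$ is the variance which would be attained with the labels. We state the result for $j=1$.

\begin{theorem}\label{compare}
{\rm (i)} For every $t$,
$$s_1^2\le\sigma_1^2\le s_1^2+\Big(\frac{s_1+s_2}{2D}+\frac{|\Delta|}{4D^2}\Big)^2\le\frac14+\frac9{16D^2}.$$

{\rm (ii)} If $s_1s_2\Delta\ne0$, the estimator of $F_1(t)$ in \cite{dh21} has asymptotic variance
$$\tau_1^2=s_1^2(1+s_2^2/\Delta^2)\ge\sigma_1^2.$$
Equality holds if and only if the measures $F_1$ and $F_2$ are proportional on $(-\infty,t]$ and also on $(t,\infty)$.

{\rm (iii)} Suppose that the restrictions of $F_1$ and $F_2$ to each interval of positive $Q$-measure are linearly independent. If $s_1>0$, then $P\psi_{1,t}^2>\sigma_1^2$ for every separating step function $u$. In particular, the estimator of \cite{hl26} is inefficient at $t$ for every fixed anchor.
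\end{theorem}

{\bf Proof.} The rationality of $u$ played no part in \eqref{gradient} or \eqref{first}. For any separating step function put $w=(\theta_1-u)/(\theta_1-\theta_2)$, so that $F_1w=0$ and $F_2w=1$. With $\bar\phi=\one_t-F_1(t)$,
\begin{equation}\label{pair}
\psi_{1,t}(x,y)=\bar\phi(x)w(y)+w(x)\bar\phi(y)-\Delta w(x)w(y).
\end{equation}
We have $\sigma_1^2\le P\psi_{1,t}^2$, with equality exactly when $\psi_{1,t}\in{\cal T}$.

(i). For $a=(\one_t,0)$ we have $P(e_{1,t}Aa)=s_1^2$ and $P(Aa)^2\le s_1^2$, which gives the lower bound. Next, by \eqref{pair},
$$\psi_{1,t}(X)-\bar\phi(X_1)=\bar\phi(X_1)\{w(X_2)-1\}+w(X_1)\{\bar\phi(X_2)-\Delta\}-\Delta w(X_1)\{w(X_2)-1\},$$
and this variable is orthogonal to $\bar\phi(X_1)$. For $u=\one_{t_0}$, both $w(X_1)$ and $w(X_2)$ have standard deviation at most $1/(2|\theta_1-\theta_2|)$. Apply the triangle inequality and let $|F_1(t_0)-F_2(t_0)|\to D$. The last bound uses $s_j\le1/2$ and $|\Delta|\le D$.

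(ii). For $u=\one_t$ we have $\bar\phi=\Delta w$, so that $\psi_{1,t}(x,y)=\Delta w(x)w(y)$, whose variance is $\tau_1^2$. Let $V$ be the two-dimensional span of $f_1,f_2$ in $L_2(Q)$, and let $N$ be the projection onto its orthogonal complement. The functions $T_1+T_2$ of Theorem \ref{tangent}(iii) are exactly the symmetric elements of $L_2(Q^{\otimes2})$ annihilated by $N\otimes N$. Hence $\psi_{1,t}\in{\cal T}$ if and only if
$$N(wf_1)\otimes N(wf_2)+N(wf_2)\otimes N(wf_1)=0,$$
that is, if and only if $wf_1\in V$ or $wf_2\in V$.

If $wf_1=c_1f_1+c_2f_2$, then $c_2\ne0$, because $w$ is not $F_1$-almost surely constant. So $f_2=(w-c_1)f_1/c_2$ is proportional to $f_1$ on each side of $t$. The case $wf_2\in V$ is the same. Conversely, such proportionality implies that $V$ is spanned by $f_1\one_t$ and $f_1(1-\one_t)$, and so contains $wf_1$.

(iii). Partition the line into finitely many intervals $I_m$ on which $u$ and $\one_t$ are constant, and discard those of $Q$-measure zero. Then $\psi_{1,t}$ takes a constant value $c_{mm'}=c_{m'm}$ on $I_m\times I_{m'}$. By assumption there are bounded functions $\phi_{ml}$, supported on $I_m$, with $F_j\phi_{ml}=\delta_{jl}$. If $\psi_{1,t}\in{\cal T}$, integrating the identity of Theorem \ref{tangent}(iii) against $\phi_{m1}(x)\phi_{m'2}(y)$ gives
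$$c_{mm'}=Q(h_1\phi_{m1})+Q(h_2\phi_{m'2}).$$
Since $E\{\psi_{1,t}(X)\mid X_2\}=0$ and $F_2$ charges each $I_{m'}$, the last term does not depend on $m'$. By symmetry, $\psi_{1,t}$ is then constant. This contradicts Lemma \ref{margins}, as $s_1>0$. \hfill$\Box$

\begin{remark}
{\rm Both simulation designs of \cite{dh21} satisfy the condition in (iii), and in both the ratio $\tau_1^2/\sigma_1^2$ is unbounded. For $F_1(t)=t$ and $F_2(t)=t^2$ we find $\tau_1^2=2t$, which tends to $2$ as $t\uparrow1$, whereas $\sigma_1^2\to0$ by (i). The beta distributions $B(4,4)$ and $B(0.25,0.25)$ cross at $1/2$. As $t$ approaches this point, $\tau_1^2\to\infty$ while $\sigma_1^2$ stays bounded. These comparisons are asymptotic; we have not studied the choice of $\lambda$ and $\nu$ in finite samples.}
\end{remark}

\section{Application to confidence bands}
We return to general $k$. The law of $W$ can be estimated from the residuals of the regression in Section \ref{estimation}. Let $\xi_1,\ldots,\xi_n$ be independent standard normal variables, independent of the data, and put
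$$W^*_{nj}(t)=n^{-1/2}\sum_{m=1}^n\xi_m\tilde\chi_{j,t}(Z_m).$$
For $\alpha\in(0,1)$, let $c_n$ be the conditional $(1-\alpha)$-quantile of $\|W_n^*\|_\infty$ given the data, with $c_n=n^{1/2}$ if the procedure stops at its first step. The bands $\hat F_j\pm n^{-1/2}c_n$ contain all $k$ marginals on the whole line, after one relabelling, exactly when $d(\hat F,F)\le n^{-1/2}c_n$.

\begin{theorem}
Let ${\cal K}\subset{\cal F}$ be compact in total variation, and suppose that no element of ${\cal K}$ consists of point masses only. Then
$$\sup_{F\in{\cal K}}\big|pr_F\{d(\hat F,F)\le n^{-1/2}c_n\}-(1-\alpha)\big|\longrightarrow0.$$
\end{theorem}

{\bf Proof.} By compactness, it is enough to consider $F=F^{[n]}\to F^\circ\in{\cal K}$. We work on $\Omega_n$ and fix $u$ in the finite set ${\cal U}$. By Lemma \ref{expansion} and its proof,
$$\|\tilde\chi-\chi\|_\infty\le C\lambda^{-3/2}\varepsilon_n=o_P(1),\qquad|(\Pn-P)(\chi_{j,s}\chi_{l,t})|\le C\lambda^{-1}\varepsilon_n=o_P(1).$$
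Together with \eqref{variance}, this shows that the conditional covariances $\Pn(\tilde\chi_{j,s}\tilde\chi_{l,t})$ converge in probability to those of $W$. The empirical versions of \eqref{ridge} and \eqref{bound} give
$$\Pn(\tilde\chi_{j,t}-\tilde\chi_{j,s})^2\le\Pn(\tilde\psi_{j,t}-\tilde\psi_{j,s})^2\le C|Q_n(t)-Q_n(s)|.$$
Since $W_n^*$ is conditionally Gaussian, \eqref{chain} applies conditionally with $H=Q_n$, and $\|Q_n-Q^\circ\|_\infty=o_P(1)$. Approximation on finite nets now shows that the conditional law of $\|W_n^*\|_\infty$ converges weakly, in probability, to the law of $\|W\|_\infty$.

The proof of the lower bound in Theorem \ref{compare}(i) applies to every $k$, so $W$ is not identically zero. Hence the distribution function of $\|W\|_\infty$ vanishes at $0$ and stays below $1$. On $(0,\infty)$ it is positive, because $W$ is tight, centred and Gaussian, and it is log-concave \cite{borell74}. It is therefore continuous and strictly increasing on $[0,\infty)$. Consequently $c_n$ converges in probability to its $(1-\alpha)$-quantile, and the result follows from Theorem \ref{main}(ii) and \eqref{labels}. \hfill$\Box$

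\end{document}
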